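\documentclass[aps,twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\tr{{\rm tr}\,}
\def\E{{\mathbb E}\,}
\def\Var{{\rm Var}\,}

\begin{document}
\title{Purity estimation for a drifting source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source emits $N$ qubits of equal purity whose Bloch axis follows an unknown
path of H\"older exponent $\beta$. We find the optimal rates for testing and
estimating this purity with joint and with separable measurements, and prove
that quantum memories give a polynomial advantage. For $\beta\ge1/2$,
measurements on pairs detect an impurity of order $1/N$, while the best separable
protocol reaches $N^{-4\beta/(4\beta+1)}$. For each class we also obtain the
smoothness threshold above which the average fidelity $1-1/(2N)$ of a static
source survives. For a drifting qutrit with $\beta\ge1/2$, the smallest
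eigenvalue that can be detected by measuring $k\ge4$ copies at a time is of order
$N^{-1}(N/k)^{1/(4\beta+2)}$. Optimal performance thus needs a coherent
measurement of a finite fraction of all the copies, although a memory of two
qutrits can carry it out.
\end{abstract}
\maketitle

Whether a quantum memory is worth having depends on what one wants to learn. For
the purity of a qubit, Bagan, Ballester, Mu\~noz-Tapia and
Romero-Isart~\cite{bbmr} showed that measuring $N$ identical copies one by one is
asymptotically as good as any joint measurement. Following Gill and
Massar~\cite{gm}, they locate the Bloch axis with a few copies and measure the
rest along it. The method extends to the spectrum of a qudit~\cite{ballester}
and, through the reduced state, to pure-state entanglement~\cite{acin}. It relies,
however, on the axis staying where it was found. In polarimetry it often does
not, and a singlet projection has been used to measure the degree of polarization
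of fluctuating light~\cite{gisin}. Could a good enough tracking scheme do equally
well without memory? This Letter shows that it cannot, and determines how much is
lost.

Consider a $d$-level state $\rho$ with unknown eigenvalues
$\mu_1\ge\dots\ge\mu_d$. We receive $\rho_1\otimes\dots\otimes\rho_N$, where
\be
\rho_i=U_i\rho\,U_i^\dagger,\qquad
\|U_i-U_j\|\le L\left(\frac{|i-j|}{N}\right)^{\beta}.
\label{drift}
\ee
The constants $L>0$ and $0<\beta\le1$ are given. The sequence of unitaries, which
we call the drift, is otherwise arbitrary. This describes a fixed observation
time and a growing flux of copies. A rotation of bounded speed has $\beta=1$, and
$\beta=1/2$ is the diffusive scaling. For a qubit we call purity, as
in~\cite{bbmr}, the length $r=1-2\mu_2$ of the Bloch vector.

We compare three kinds of protocols. A {\em joint} protocol is any Positive
Operator Valued Measure (POVM) on the $N$ copies. It is {\em separable} if its
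elements are sums of tensor products of positive one-copy operators, which covers
arbitrary classical communication. A {\em $k$-copy} protocol repeatedly selects a
group of at most $k$ untouched copies, measures it jointly and keeps only the
classical outcome. Groups and measurements may depend on all earlier outcomes.
Our impossibility proofs let the copies be taken in any order, while our
protocols use them as they arrive.

For identical copies, the known advantages of memory in purity estimation come
from a growing dimension~\cite{cchl,additive,lw}. So do the trade-offs in
$k$~\cite{tradeoff} and the hierarchies of multi-copy tasks~\cite{hierarchy}. In
fixed dimension, adaptive one-copy tomography already has infidelity $1/N$ up to
logarithms~\cite{chlls}. As for non-identical copies, the average purity cannot
be estimated without some regularity assumption~\cite{zambrano}, and Schwarz and
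van Enk~\cite{enk} proposed swap measurements on nearby copies to separate purity
from drift. The results below give optimal rates under drift, with bounds that
hold against every separable or $k$-copy strategy.

We first state the results and construct the joint and separable qubit protocols.
We then prove that their rates are optimal, and finally turn to higher
dimensions. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up
to constant factors, for large $N$. In the results these factors depend only on
$\beta$, $L$, $d$ and the prior.

Two figures of merit will be used. The {\em resolution} of a class of protocols
is the infimum of the $\epsilon$ for which one of them distinguishes $\mu_d=0$
from $\mu_d\ge\epsilon$, with error probability at most $1/3$ for every state and
drift. It tells how finely one can certify that a qubit is pure or, from one half
of an entangled pure state, that its last Schmidt coefficient vanishes. The
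second is the fidelity of~\cite{bbmr} between $r$ and its estimate $R$,
\be
f(r,R)=rR+\sqrt{1-r^2}\sqrt{1-R^2}.
\ee
We take the least favorable drift for each $r$, and average with the priors of
that work:
\be
F=\int_0^1\!dr\,w(r)\inf_{\rm drift}\E f,\qquad
w(r)\propto\frac{r^2}{(1-r^2)^{\lambda}},
\ee
where $0\le\lambda<1$. The hard sphere prior has $\lambda=0$ and the Bures prior
has $\lambda=1/2$. Let $F_{\rm J}$ and $F_{\rm S}$ be the suprema of $F$ over
joint and separable protocols. Define
\be
\epsilon_{\rm J}=N^{-\min\{2\beta,\,1\}},\qquad
\epsilon_{\rm S}=N^{-\min\{2\beta,\,\frac{4\beta}{4\beta+1}\}},
\ee
and put $\Phi(\epsilon)=\epsilon^{2-\lambda}$ for $\lambda>0$ and
$\Phi(\epsilon)=\epsilon^2\log(1/\epsilon)$ for $\lambda=0$. We prove the
following.

({\em i}\/) For a qubit, the resolution is $\asymp\epsilon_{\rm J}$ for joint
protocols and $\asymp\epsilon_{\rm S}$ for separable ones. These rates are
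attained by a 2-copy and a 1-copy protocol, respectively.

({\em ii}\/) For ${\rm X}={\rm J},{\rm S}$,
\be
1-F_{\rm X}\asymp\frac1N+\Phi(\epsilon_{\rm X}).
\label{main}
\ee
Moreover, $N(1-F_{\rm X})$ tends to $1/2$ if $\beta>\beta_{\rm X}$ and to infinity
if $\beta<\beta_{\rm X}$, where
\be
\beta_{\rm J}=\frac1{4-2\lambda},\qquad \beta_{\rm S}=\frac1{4-4\lambda}.
\ee

({\em iii}\/) For a qutrit with $\beta\ge1/2$, the resolution of $k$-copy
protocols is
\be
\asymp\frac1N\left(\frac Nk\right)^{1/(4\beta+2)}
\label{qutrit}
\ee
uniformly in $4\le k\le N$. The lower bound holds for all $k\ge1$. The joint rate
$1/N$ is attained by a device that stores at most two qutrits between arrivals.

({\em iv}\/) Let $d\ge3$ and $\beta\ge1/2$, and suppose it is promised that
$\mu_{d-1}\ge1/(2d)$. The resolution of $k$-copy protocols is then $\asymp1/N$ for
$k\ge d$, but $\gtrsim N^{-(4\beta+1)/(4\beta+2)}/\sqrt{\log N}$ for $k<d$.

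For example, at $\beta=1/2$ an impurity $\epsilon$ is detected with about
$\epsilon^{-1}$ copies if one qubit can be stored, and needs about
$\epsilon^{-3/2}$ otherwise. With the Bures prior and $1/3<\beta<1/2$, joint
measurements do not notice the drift at leading order, whereas
$1-F_{\rm S}\asymp N^{-6\beta/(4\beta+1)}$.

Several ingredients have earlier sources. The exponent $4\beta/(4\beta+1)$, and
the removal of a plug-in bias by a second-order statistic, belong to the
classical theory of quadratic functionals~\cite{ingster}. A related debiased
estimator for identical copies is given in~\cite{lw}. The floor $N^{-2\beta}$ has
a counterpart in variance estimation with an unknown mean function~\cite{wbcl}.
Bounding separable tests by partial transposition is a standard method in data
hiding and purity testing~\cite{ppt}, and Tsang~\cite{tsang} showed that local
measurements are poor at reading the mutual coherence of weak light. Our proof
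applies this last effect at every time scale.

%%%%%%%%%

We begin with the qubit protocols. For a state $\tau$ write $P=\tr\tau^2$,
$Q=1-P$ and $V=4(\tr\tau^3-P^2)\le4Q$. Without an argument these symbols refer to
$\rho$, so for a qubit $Q=(1-r^2)/2$ and $V=r^2(1-r^2)$. We often use
\be
1-\tr\tau\tau'=\tfrac12\left[Q(\tau)+Q(\tau')+\|\tau-\tau'\|_2^2\right]
\label{overlap}
\ee
and $\|\rho_i-\rho_j\|_2\le2\|U_i-U_j\|$. Fix $\eta>0$, on which constants may
depend for now. In each class we construct an estimator $T$ of $P$ with
\be
\E(T-P)^2\lesssim Q/N+\epsilon_{\rm X}^2
\label{mse}
\ee
for all $r$ and all drifts. If $\beta>1/4$, it also satisfies, for each $r$,
\be
\limsup_{N\to\infty}\ \sup_{\rm drift}N\,\E(T-P)^2\le V+\eta Q .
\label{sharp}
\ee
In both cases the sequence is cut into $\lfloor N/m\rfloor\gtrsim N^{2/5}$ blocks
of $m$ consecutive copies, and $T$ is the average of independent, bounded block
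estimates.

In the joint protocol $m\ge2$ is a constant. In each block we measure the average
$S$ of the swap operators of all pairs, which amounts to the total-spin
measurement of~\cite{bbmr}. By~(\ref{overlap}), $\langle S\rangle=P-O(N^{-2\beta})$.
Since $0\le1-S\le2$, we have
$\Var S\le2\langle1-S\rangle\lesssim Q+N^{-2\beta}$, and~(\ref{mse}) follows. As
$N\to\infty$ the states in a block approach each other, uniformly in the drift.
Hence $m\Var S$ tends to its value for identical copies,
\[
\frac{(m-2)V+2(1-P^2)}{m-1}\le V+\frac{4Q}{m-1}.
\]
The squared bias is $o(1/N)$ for $\beta>1/4$, so a large $m$ gives~(\ref{sharp}).

We describe the separable protocol for a block of arbitrary states
$\tau_1,\dots,\tau_m$ of dimension at most three, with $m\ge4$, because it will be
needed again. A fixed informationally complete measurement followed by linear
inversion gives a {\em snapshot} $\hat\tau_i$, a bounded Hermitian matrix with mean
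$\tau_i$. Fix $0<\alpha<1/2$ and let $\sigma$ be the average snapshot of the first
$\lceil\alpha m\rceil$ copies. For each of the other $n$ copies toss a coin with
$\Pr(\xi_i=1)=\alpha$. If $\xi_i=1$, take a snapshot. If $\xi_i=0$, measure the
observable $\sigma$ and call the result $x_i$. Set
\[
X_i=\frac{1-\xi_i}{1-\alpha}(x_i-\tr\sigma^2),\qquad
Y_i=\frac{\xi_i}{\alpha}(\hat\tau_i-\sigma).
\]
The block estimate, with sums over these $n$ copies, is
\be
T_B=\tr\sigma^2+\frac2n\sum_iX_i+\frac{1}{n(n-1)}\sum_{i\ne j}\tr Y_iY_j .
\label{block}
\ee
Condition on $\sigma$ and put $\Delta_i=\tau_i-\sigma$. Then
$\E X_i=\tr\sigma\Delta_i$ and $\E Y_i=\Delta_i$. So, whatever $\sigma$ is, the
mean of $T_B$ is the average of $\tr\tau_i\tau_j$ over $i\ne j$.

It remains to bound the conditional variance. The map
$\sigma\mapsto2[\tr\tau_i(\sigma-\tr\sigma^2)^2]^{1/2}$ is Lipschitz on bounded
sets and equals $V(\tau_i)^{1/2}$ at $\sigma=\tau_i$. Therefore
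\[
4(1-\alpha)\,\E X_i^2\le\big[V(\tau_i)^{1/2}+C\|\Delta_i\|_2\big]^2 .
\]
In the last sum of~(\ref{block}), write each $Y_i$ as $\Delta_i$ plus independent
centered noise. The terms linear in the noise have variance
$O(n^{-2}\sum_i\|\Delta_i\|_2^2)$ and the quadratic ones have variance
$O(n^{-2})$. Finally, averaging over $\sigma$ gives
$\E\|\Delta_i\|_2^2\lesssim1/m+\delta^2$, where
$\delta=\max_{i,j}\|\tau_i-\tau_j\|_2$. By the triangle inequality,
\be
\sqrt{\Var T_B}\le\sqrt{\frac{\max_iV(\tau_i)}{(1-\alpha)n}}
+C_\alpha\left(\frac{\delta}{\sqrt m}+\frac1m\right).
\label{var}
\ee

For the drifting qubit choose $m=\max\{4,\lceil N^{(4\beta-1)/(4\beta+1)}\rceil\}$.
The bias is at most $\delta^2/2\lesssim(m/N)^{2\beta}\lesssim\epsilon_{\rm S}$.
After averaging over blocks, the last term of~(\ref{var}) contributes
$O(\delta/\sqrt N+1/\sqrt{mN})=O(\epsilon_{\rm S})$ to the standard deviation.
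This proves~(\ref{mse}). If $\beta>1/4$, then $m\to\infty$ and
$N\epsilon_{\rm S}^2\to0$. The left side of~(\ref{sharp}) is then at most
$V/(1-\alpha)^2$, which suffices for small $\alpha$.

Since $\epsilon_{\rm X}\ge1/N$, Eq.~(\ref{mse}) and Chebyshev's inequality give
the upper bounds in ({\em i}\/). For ({\em ii}\/), let $R^2$ be the point of
$[0,1]$ nearest to $2T-1$, and write $r=\sin\theta$, $R=\sin\hat\theta$. We have
$1-f\le\sin^2(\hat\theta-\theta)$ and
$R^2-r^2=\sin(\hat\theta-\theta)\sin(\hat\theta+\theta)$. The last factor is at
least $\sqrt V$, and also at least $|\sin(\hat\theta-\theta)|$. Thus
$1-f\le\min\{4(T-P)^2/V,\,2|T-P|\}$, and~(\ref{mse}) yields
\be
\E(1-f)\le\frac C{r^2}\left(\frac1N+
\frac{\epsilon_{\rm X}^2}{\epsilon_{\rm X}+1-r}\right).
\label{dom}
\ee
Integration against $w$ gives the upper bound in~(\ref{main}).

Now let $\beta>\beta_{\rm X}$, so that $\beta>1/4$ and
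$N\Phi(\epsilon_{\rm X})\to0$. At fixed $0<r<1$ we have
$1-f=[1+o(1)](T-P)^2/(2V)$ as $T\to P$. By Hoeffding's inequality, any fixed
deviation of $T$ from $P$ has probability $o(1/N)$. Hence~(\ref{sharp}) gives
\[
\limsup_{N\to\infty}\ \sup_{\rm drift}N\,\E(1-f)\le\frac12+\frac{\eta}{4r^2}.
\]
By~(\ref{dom}), the excess of $\sup N\,\E(1-f)$ over the $w$-integrable function
$C/r^2$ has vanishing integral. Fatou's lemma, followed by $\eta\to0$, gives
$\limsup N(1-F_{\rm X})\le1/2$.

Conversely, a static source with known axis is a coin with unit Fisher
information for $\theta$. By the Bernstein--von Mises theorem~\cite{vdv}, the
posterior of $\theta$ is asymptotically normal with variance $1/N$, in total
variation, at every interior point. Fatou's lemma then gives
$\liminf N(1-F_{\rm X})\ge1/2$.

%%%%%%%%%

We now come to the central step: a smooth drift can imitate impurity for all
separable measurements. For $0<t\le1/4$ and $|z|=1$ let
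\[
|\psi(z)\rangle=\sqrt{1-t}\,|0\rangle+\sqrt t\,z|1\rangle,\qquad
\rho_t={\rm diag}(1-t,t).
\]
Fix an integer $\ell\ge1$. Draw $z_0,z_\ell,z_{2\ell},\dots$ independently and
uniformly on the unit circle. Between consecutive draws, let $z_i$ move
anticlockwise at constant speed through less than one turn. The matrices
$U_i\in SU(2)$ with first column $\psi(z_i)$ satisfy
$\|U_i-U_j\|=\sqrt t\,|z_i-z_j|\le2\pi\sqrt t\,(|i-j|/\ell)^\beta$. So the pure
states $\psi(z_i)$ obey~(\ref{drift}) provided that
\be
t\le(L/2\pi)^2(\ell/N)^{2\beta}.
\label{allowed}
\ee
We compare this random pure source with the static mixed source $\rho_t$. For
later use, let each qubit be delivered independently with probability $p$, and
let the set $I$ of delivered qubits be announced. We claim that for every
separable test the two acceptance probabilities satisfy
\be
|{\Pr}_{\rm pure}-{\Pr}_{\rm mixed}|\le27\,p\,t\sqrt{N\ell}.
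\label{hiding}
\ee

For any random sequence $y$ of unit complex numbers, put
$\Omega(y)=\E\bigotimes_{i\in I}|\psi(y_i)\rangle\langle\psi(y_i)|$. Say that $y$
has {\em range} $b$ if $\E y_i=0$ and any two subfamilies whose index sets are more
than $b$ apart are independent. We first show that if $y$ and $y'$ have range $b$
and the same covariances $\E y_i\bar y_j$, then
\be
{\mathbb E}_I\,\tfrac12\|\Omega(y)-\Omega(y')\|_1\le3\,p\,t\sqrt{Nb}.
\label{sparse}
\ee
Label the computational basis by the sets $A\subset I$ of qubits in state
$|1\rangle$. Up to a factor that does not depend on $y$,
\[
\langle A|\Omega(y)|A'\rangle\propto\E\prod_{i\in A}y_i\prod_{j\in A'}\bar y_j .
\]
Call $A$ sparse if its elements are more than $2b$ apart. If $A$ and $A'$ are
sparse, each element of one is within distance $b$ of at most one element of the
other. The expectation then factorizes into means, which vanish, and covariances.
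Hence $\Pi\Omega(y)\Pi=\Pi\Omega(y')\Pi$, where $\Pi$ projects on the sparse sets.
Both states have weight at most $t^2\nu$ outside $\Pi$, where $\nu$ counts the
pairs in $I$ at distance at most $2b$. The gentle measurement inequality
$\|\Omega-\Pi\Omega\Pi\|_1\le2[\tr\Omega(1-\Pi)]^{1/2}$ and the bound
${\mathbb E}_I\nu\le2bNp^2$ now give~(\ref{sparse}).

Our two sources have different covariances, but partial transposition removes the
difference in stages. If $\{M,1-M\}$ is separable, transposing any set of qubits
leaves $M$ between $0$ and $1$. On the states, it replaces $y_i$ by $\bar y_i$ on
that set. Thus the right side of~(\ref{sparse}) bounds the bias of a separable
test whenever the covariances of $y$ and $y'$ agree {\em after} such a conjugation.

Choose $J$ with $2\ell\le2^J<4\ell$. For $0\le j\le J$, cut the time axis into
intervals of length $2^j$, and obtain $z^{(j)}$ by multiplying $z$ on each interval
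by an independent uniform phase. The entries of $z^{(0)}$ are independent and
uniform, so $\Omega(z^{(0)})=\rho_t^{\otimes I}$.

To compare $z$ with $z^{(J)}$, conjugate every second interval of length $2^J$.
Both sequences have range $2^J$, and their covariances agree within an interval.
Between different intervals the covariances of $z^{(J)}$ vanish. So do those of the
conjugated $z$. For non-adjacent intervals this follows from independence. For
adjacent ones it follows from $\E z_iz_{i'}=0$, which holds because the law of $z$
is invariant under a global phase.

To compare $z^{(j)}$ with $z^{(j-1)}$, condition on $z$ and conjugate the second
half of each interval of length $2^j$. Both sequences have range $2^j$. Their
covariances agree within a half, and vanish otherwise, since a uniform phase and
its square both have mean zero. Adding up all the comparisons bounds the bias by
\[
3pt\sqrt N\Big(2^{J/2}+\sum_{j=1}^J2^{j/2}\Big)\le27\,pt\sqrt{N\ell},
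\]
which proves~(\ref{hiding}).

The qubit lower bounds follow with $p=1$. Below, $c$ is a sufficiently small
positive constant. For $\ell=1$ and $t=cN^{-2\beta}$ the two sources have the same
average state, so not even a joint measurement distinguishes them. For $t=c/N$,
the state $\rho_t^{\otimes N}$ is within trace distance $c$ of
$|0\rangle^{\otimes N}$. For separable protocols and $\beta\ge1/4$, take
$\ell=\lceil N^{(4\beta-1)/(4\beta+1)}\rceil$ and $t=c\,\epsilon_{\rm S}$.
Then~(\ref{allowed}) holds and the bound~(\ref{hiding}) is $O(c)$. In each class we
thus have sources with $r=1$ and $r=1-2t$, where $t\asymp\epsilon_{\rm X}$, whose
outcome distributions are within $1/4$ in total variation for every protocol.
This completes~({\em i}\/).

Next, send each copy through a depolarizing channel that shrinks Bloch vectors by
$s\in[1/2,1-t]$. The drift is unchanged, and a separable measurement preceded by
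these channels is still separable. So the purities $s$ and $s(1-2t)$ are at least
as hard to distinguish. Their angles $\theta$ differ by
$\gtrsim t/\sqrt{t+1-s}$, and any estimate misses one of them by half that amount.
The worst-case values of $\E(1-f)$ at these two purities therefore add up to
$\gtrsim t^2/(t+1-s)$. Since $w(s(1-2t))\asymp w(s)$ in this range,
\[
1-F_{\rm X}\gtrsim\int_{1/2}^{1-t}\!ds\,\frac{w(s)\,t^2}{t+1-s}
\asymp\Phi(\epsilon_{\rm X}).
\]
As $N\Phi(\epsilon_{\rm X})\to\infty$ for $\beta<\beta_{\rm X}$, this
completes~({\em ii}\/).

No finite degree of smoothness closes the gap in ({\em i}\/). The proof
of~(\ref{hiding}) is unchanged if the motion between draws follows a fixed smooth
step profile. For an integer $u\ge1$ and $t=c(\ell/N)^{2u}$, the drift then has
$u$ bounded derivatives in the time $i/N$. The separable resolution over such
drifts is still $\gtrsim N^{-4u/(4u+1)}$.

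%%%%%%%%%

Let us turn to the qutrit, starting with the lower bound in~(\ref{qutrit}).
Replace each state $\tau_i$ of the two qubit sources by
$p\,\tau_i\oplus(1-p)|2\rangle\langle2|$, with $p\le1/2$. This gives sources with
$\mu_3=0$ and $\mu_3=pt$. We may think that each copy carries a qubit with
probability $p$.

Modify the experiment as follows: whenever a selected group carries two or more
qubits, they are all reset to $|0\rangle$ before the measurement. In a group of
size $g\le k$ the mean number of resets is at most $gkp^2$. Both $\psi(z)$ and
$\rho_t$ have root fidelity $\sqrt{1-t}$ with $|0\rangle$. So, for fixed $z$, the
original and modified states of the group have root fidelity at least $1-tgkp^2$.
By induction on the number of unused copies, the distributions $\pi,\pi'$ of the
complete records satisfy $\sum\sqrt{\pi\pi'}\ge1-tNkp^2$. Their total variation
distance is thus at most $p\sqrt{2tNk}$.

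Given the set $I$ of copies that carry a qubit, the modified protocol measures one
qubit at a time, so~(\ref{hiding}) applies. The bias of the original protocol is
therefore at most
\[
2p\sqrt{2tNk}+27\,pt\sqrt{N\ell}.
\]
Put $\kappa=(N/k)^{1/(4\beta+2)}$ and choose
\[
\ell=\lceil N/\kappa^2\rceil,\qquad t=c\,\kappa^{-4\beta},\qquad
p=\kappa^{4\beta+1}/(2N).
\]
Then $p\le1/2$, Eq.~(\ref{allowed}) holds, the bias is $O(\sqrt c)$, and
$pt=c\kappa/(2N)$, as required.

The matching protocol reduces the problem to a purity test. Project consecutive
pairs of copies on their antisymmetric subspace, which has dimension three. Call a
pair {\em accepted} if the projection succeeds, and let $\tau_i$ be the resulting
state of pair $i$. From now on $p=Q/2=\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3$.
By~(\ref{overlap}) and $\beta\ge1/2$, the acceptance probabilities $p_i$ lie in
$[p,\,p+L^2/N]$.

We use the first half of the copies only to count accepted pairs, and declare
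$\mu_3=0$ if the count is below a large constant. Since $p\ge2\mu_3/3$, this rarely
happens when $\mu_3$ exceeds a large multiple of $1/N$. The count has variance at
most its mean. Hence, at the cost of an arbitrarily small error probability, we
may assume in the second half that $Np$ exceeds a large constant and that $p$ is
known within a constant factor. In particular, $p\le p_i\le2p$.

The accepted pairs satisfy
\be
\frac{\mu_3}{12p}\le1-\tr\tau_i\tau_j\lesssim
\frac{\mu_3+1/N}{p}+\left(\frac{|i-j|}N\right)^{2\beta}.
\label{pairs}
\ee
For the first inequality use $\rho_{2i-1}\ge\mu_3\openone$. It shows that
$p_i\tau_i$ dominates an operator with eigenvalues $\mu_3(\mu_a+\mu_b)/2$, $a<b$.
Two of these are at least $\mu_3/6$, so $\|\tau_i\|\le1-\mu_3/(12p)$. For the
second, let $e_1,e_2,e_3$ be the images under $U_{2i-1}$ of a fixed ordered
eigenbasis of $\rho$, and let $\phi_i$ be the unit vector along $e_1\wedge e_2$.
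An antisymmetric state orthogonal to $\phi_i$ has one particle in $e_3$, so the
weight of $p_i\tau_i$ outside $\phi_i$ is at most
\[
\langle e_3|\rho_{2i-1}+\rho_{2i}|e_3\rangle\le2\mu_3+L^2/N .
\]
Moreover, $\|\phi_i-\phi_j\|\lesssim(|i-j|/N)^\beta$. A swap test on
$\tau_i\otimes\tau_j$ gives the antisymmetric outcome with probability
$(1-\tr\tau_i\tau_j)/2$. This is at most the weight outside $\phi_i\otimes\phi_i$,
and~(\ref{pairs}) follows.

Two tests are now available. The first uses consecutive groups of
$g\asymp\min\{k,1/p\}$ copies, with $g$ even and $4\le g\le k$. A group contains at
least two accepted pairs with probability $\asymp(gp)^2$. When it does, we apply a
swap test to the first two. The number of antisymmetric outcomes is a sum of
independent bits. By~(\ref{pairs}), its mean is $\gtrsim Ngp\,\mu_3$ in general,
and $\lesssim gp+(gp)^2\lesssim1$ if $\mu_3=0$. A constant threshold therefore
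detects
\be
\mu_3\ge\frac CN\max\left\{1,\frac1{kp}\right\}.
\label{test1}
\ee
Between arrivals this test stores at most one accepted pair and one copy, that is,
two qutrits. For $k=N$ it has resolution $O(1/N)$.

The second test measures the accepted pairs one at a time. Divide the remaining
time into $K\asymp(Np)^{2/(4\beta+1)}$ windows. Choose $m\asymp Np/K$ so that each
window contains on average at least $2m$ accepted pairs. All windows contain at
least $m$, except with probability $Ke^{-m/4}$, which is small because $Np$ is
large. Condition on the acceptance pattern, apply~(\ref{block}) with $\alpha=1/4$
to the first $m$ accepted pairs of each window, and let $T$ be the average.

Put $\gamma=(Np)^{-4\beta/(4\beta+1)}$. Within a window, the right side
of~(\ref{pairs}) is $\lesssim\mu_3/p+\gamma$. By~(\ref{overlap}), the same bound
holds for $V(\tau_i)$ and $\delta^2$. Eq.~(\ref{var}) then gives
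\[
\frac{\mu_3}{12p}\le\E(1-T)\lesssim\frac{\mu_3}p+\gamma,\quad
\Var T\lesssim\gamma\left(\frac{\mu_3}p+\gamma\right).
\]
This test thus detects $\mu_3/p\ge C\gamma$, that is,
\be
\mu_3\ge\frac CN(Np)^{1/(4\beta+1)}.
\label{test2}
\ee
We use the better of the two. If $kp\ge1$, Eq.~(\ref{test1}) suffices. Otherwise
the smaller of~(\ref{test1}) and~(\ref{test2}) is at most their geometric mean with
weights $1/(4\beta+2)$ and $(4\beta+1)/(4\beta+2)$. In this mean $p$ cancels,
leaving~(\ref{qutrit}). This proves~({\em iii}\/).

%%%%%%%%%

The hard qutrit sources have a small second eigenvalue, so the memory serves to
wait for rare events. Result ({\em iv}\/) shows that many-copy measurements also
help when only the last eigenvalue is small. For its upper bound, project $d$
consecutive copies on the totally antisymmetric vector. This vector has one
particle in the last eigenvector of the first copy. So if $\mu_d=0$, the success
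probability is $O(N^{-2\beta})=O(1/N)$. In general, bounding the first copy below
by $\mu_d\openone$ shows that it is at least
$(\mu_d/d)[\mu_1\cdots\mu_{d-1}-O(N^{-\beta})]\gtrsim\mu_d$. Counting successes
gives resolution $O(1/N)$, which cannot be improved even for a static source with
known eigenbasis.

Now let $k\le D\equiv d-1$. For $z\in{\mathbb C}^D$ let $B(z)$ be the $d\times D$
matrix with columns $|n\rangle+z_n|d\rangle$, $n=1,\dots,D$, and let $\Pi(z)$
project on its range. We compare the sources
\[
\rho_i=(1-t)\,\Pi(z_i)/D+t\,[1-\Pi(z_i)]
\]
for $t=0$ and for a small $t>0$. Put $m=\lceil N^{2\beta/(2\beta+1)}\rceil$ and
$h=c/\sqrt m$. The path $z_i\in{\mathbb C}^D$ interpolates linearly between knots
$z_{am}=\zeta_a$, whose coordinates $\zeta_{an}$ are independent and uniform in the
disc of radius $h$. Gram--Schmidt orthonormalization gives unitaries that
obey~(\ref{drift}), since $hm^{-\beta}\le cN^{-\beta}$. We bound the relative
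entropy between the two records at fixed knots, and then average over the knots.

We may refine the POVM on each group of $g\le k$ copies into elements
$\omega_x|v_x\rangle\langle v_x|$, with unit vectors $v_x$ and
$\sum_x\omega_x=d^g$. For one such vector $v$, let $q_j$ be its weight on the
subspace where exactly $j$ copies lie outside the ranges of their $\Pi(z_i)$. The
outcome has probability $\omega\pi_t$, where
$\pi_t=\sum_jt^j[(1-t)/D]^{g-j}q_j$. Treating each $j$ separately, we find
\be
\frac{(\pi_t-\pi_0)^2}{\pi_t}\lesssim
t^2\left(1+\min\left\{\frac{q_1}{q_0},\frac1t\right\}\right),
\label{chi}
\ee
with the convention $0/0=0$. By the chain rule, the relative entropy is at most the
expectation, under $t=0$, of the left side summed with weights $\omega_x$ over all
groups and outcomes.

Let $G_s$, for strings $s\in\{1,\dots,D\}^g$, be the entries of the row vector
$\langle v|\bigotimes_iB(z_i)$. They are polynomials of degree at most $g$ in the
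knots. The columns of $B$ together with $|d\rangle$ form a uniformly well
conditioned basis. Hence $q_0\asymp\sum_s|G_s|^2$ and
$q_1\lesssim q_0+\sum|G'|^2$, where the amplitudes $G'$ are obtained by putting
$|d\rangle$ in place of the column at one position. The other positions hold
$g-1<D$ letters, so some letter $n$ is missing from them. Insert it at the vacant
position to form a string $s$. The interpolation weights add up to one, so
$G'=\sum_a\partial G_s/\partial\zeta_{an}$. This is where $k<d$ is used. It follows
that the minimum in~(\ref{chi}) is
\be
\lesssim1+\sum_{a,n,s}\min\left\{
\left|\frac{\partial G_s/\partial\zeta_{an}}{G_s}\right|^2,\frac1t\right\},
\label{logder}
\ee
where $a$ runs over the at most $2k$ knots that affect the group. The logarithmic
derivative of a polynomial is a sum of simple poles. So, for fixed $v$, each term
has average $\lesssim h^{-2}\log(1/t)$ over $\zeta_{an}$.

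The vector $v$ is chosen adaptively, however, and may be correlated with
$\zeta_a$. To remove this correlation, fix all other knots. At most $2m$ copies
depend on $\zeta_a$. For $t=0$ their state is bounded above by $WW^\dagger$, where
$W=\bigotimes_i[B(z_i)/\sqrt D]$, because $B^\dagger B\ge\openone$. Since $W$ is
holomorphic in $\zeta_a$, the mean value inequality bounds $WW^\dagger$ by $4^D$
times its average over the polydisc of radius $2h$. This average does not depend
on $\zeta_a$, and its trace is at most $(1+4h^2)^{2m}=O(1)$. The distribution of
the whole record is therefore at most a constant times one that does not depend on
$\zeta_a$.

Under that distribution we may average~(\ref{logder}) over $\zeta_a$ at fixed $v$.
Each of the $O(N/m)$ knots affects at most $2m$ groups, so the mean relative
entropy is $\lesssim t^2Nm\log(1/t)$. This is small when $t$ is a small multiple of
$(Nm\log N)^{-1/2}$. Pinsker's inequality completes the proof of~({\em iv}\/).

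%%%%%%%%%

To conclude, the equivalence of separable and joint measurements for purity
estimation depends on the stability of the source. In average fidelity it persists
above the threshold $\beta_{\rm S}$ and fails between $\beta_{\rm J}$ and
$\beta_{\rm S}$. For certifying that a qubit is pure it fails for every
$\beta>1/4$, and a single stored qubit changes the power of $N$. The reason is that
a weak coherent excitation with a slowly varying phase looks incoherent to
separable measurements, while a singlet projection on neighboring copies cancels
it. Already for a qutrit, groups of $o(N)$ copies cannot reproduce what a small
but long-lived memory achieves.

Some questions remain open. We have not found the leading constant of the
infidelity at or below the thresholds, nor shown that the lower bound in
({\em iv}\/) is attained. Our separable protocol also uses the value of $\beta$,
whereas the singlet count does not. It would be of interest to know what a
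memoryless observer pays for not knowing how smooth the drift is.

\end{document}
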